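# Positive Almost-Sure Termination with Unknown Coins – Races, Complexity, and Proof Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study positive almost-sure termination (PAST) up to program equivalence. Our programs return one bit and read $D$ coins, whose biases an adversary fixes in advance in a closed cube inside $(0,1)^D$. We ask when such a program is equivalent to a sampler whose expected cost is finite for every choice of biases. Only flips of the unknown coins are charged, and samplers need not be computable.

We first show that equivalent samplers can be raced without biasing their output. For any sequence of equivalent samplers there is a single equivalent sampler whose expected cost, at every bias, is at most $O(\log 2j)$ times that of the $j$-th. The logarithm is optimal.

From this we obtain a sound and complete proof rule for the existence of an equivalent PAST sampler, and we show that this existence problem is $\Pi^1_1$-complete. The rule uses ordinal ranks, and no change of implementation removes them: for every $\alpha<\omega_1^{\mathsf{CK}}$ there is a PAST program all of whose PAST equivalents have rank above $\alpha$.

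## 1 Introduction

A probabilistic program that runs against an adversary can terminate in several senses. It is *almost-surely terminating* (AST) if it halts with probability one against every adversary. It is *positively* so (PAST) if its expected runtime is finite against every adversary, and *boundedly* so (BAST) if one bound on the expected runtime serves for all adversaries.

Majumdar and Sathiyanarayana [12] found a large gap between these notions. For programs with demonic choice, AST and BAST are arithmetical, whereas PAST is $\Pi^1_1$-complete and its proofs need ordinals up to the Church–Kleene ordinal $\omega_1^{\mathsf{CK}}$.

Their hard programs owe their runtime to waiting loops that compute nothing. This leaves a basic question. Do the ordinals belong to the *task*, or only to a wasteful way of performing it? It could be that every PAST program has a BAST equivalent, so that transfinite reasoning can always be avoided by writing better code.

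We answer this question for an adversary that picks the biases of finitely many coins before the run starts. In the language of [12], the scheduler resolves each nondeterministic command at random, with a fixed probability that the program does not know. A program that returns a bit then computes a function $f(p)$, the probability of returning $1$ under the biases $p$. Such programs are also known as *Bernoulli factories* [8, 14].

The main obstacle is the quantifier over all implementations of $f$. For ordinary algorithms, dovetailing combines countably many implementations into one that is nearly as fast as each [11]. For probabilistic programs dovetailing is unsound, because the first answer to arrive has the wrong distribution. We show that its conclusion holds nevertheless, with only a logarithmic overhead.

Throughout, $p$ ranges over a closed cube $J\subset(0,1)^D$. Implementations are *samplers*, which need not be computable and are charged only for the unknown coins. This convention strengthens our lower bounds, but it means that our general constructions do not bound computation steps. The programs in our hardness reduction are ordinary programs, and we count all of their steps.

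Our results are as follows.

1. **Racing.** If $A_1,A_2,\ldots$ implement $f:J\to(0,1)$, then one implementation has expected cost at most $O(\log 2j)$ times that of $A_j$, for all $j$ and all $p$. The constant depends only on $J$ and on the distance of $f$ from $0$ and $1$ (Theorem 4.1). The logarithm is necessary (Theorem 6.7).
2. **Complexity.** Deciding whether a program is equivalent to a PAST sampler is $\Pi^1_1$-complete, already for one coin. The same question for BAST is arithmetical (Theorem 5.1).
3. **Proof rule.** A rule that combines an ordinal rank with real-valued certificates is sound and complete for the existence of a PAST implementation (Theorem 6.2).
4. **The ordinals belong to the task.** The least rank over all implementations of a program is a recursive ordinal whenever it exists, and these least ranks are unbounded in $\omega_1^{\mathsf{CK}}$ (Theorem 6.4).
5. **Biases cannot be treated one at a time.** Some $f$ has no PAST implementation, although for every $p$ it has an implementation whose expected cost at $p$ is below a fixed constant (Theorem 6.8).

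## 2 A Race: Dovetailing Biases the Output

Consider two versions of von Neumann's procedure [20]. The second discards one flip before it starts.

```
repeat                            flip
  x := flip; y := flip            repeat
until x ≠ y                         x := flip; y := flip
return x                          until x ≠ y
                                  return x
```

Each returns a fair bit, whatever the bias $p\in(0,1)$. Now run both on the same stream of flips and keep the first answer. The race ends when two consecutive flips first differ, and it returns the earlier of them. That flip equals the first flip of the stream. So the race returns $1$ with probability $p$.

Our construction therefore discards the answers of the competitors and keeps only their runtime distributions. The probability that an implementation is still running after $4^k$ flips controls how well $f$ is approximated by quadratics at scale $2^{-k}$. This probability also cannot vary too quickly with $p$, since the implementation must learn $p$ from the flips. We call a sequence of functions with these properties a *certificate*.

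We then prove three facts. Every implementation yields a certificate. After small delays, the pointwise minimum of certificates is a certificate. Every certificate that tends to zero can be compiled into an implementation of comparable cost. Together they give a race without bias.

## 3 Samplers and their Termination

### 3.1 Program Model

Fix $D\ge1$ and rationals $0<a<b<1$, and let $J=[a,b]^D$. Distances use the maximum norm, and $B(p,r)=\{q\in J:|q-p|\le r\}$. We write $\lesssim$ for an inequality up to a constant that depends only on $J$, unless stated otherwise.

**Definition 3.1 (Sampler).** A *round* is one flip of each of $D$ independent coins with biases $p=(p_1,\ldots,p_D)$. A *sampler* $A$ reads independent rounds and has independent internal randomness whose law does not depend on $p$. It has a stopping time $N\in\{1,2,\ldots,\infty\}$ and, when $N<\infty$, an output in $\{0,1\}$. The event that it stops at time $n$ with a given output is determined by the internal randomness and the first $n$ rounds. Its *cost* is $T_A(p)=\mathbb E_pN$.

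Since $T_A(p)=\sum_{n\ge0}\mathbb P_p(N>n)$ is a sum of nonnegative polynomials, the sets $\{T_A\le n\}$ are closed.

A *program* is a pGCL program as in [12], with rational variables, probabilistic choice, and binary nondeterministic choice. It returns one bit. Each nondeterministic command has a label $i\le D$, and each execution of it goes left independently with probability $p_i$. A program defines a sampler that spends one round on each such execution, spends at least one round in all, and has $N=\infty$ if the program diverges.

### 3.2 Notions of termination

**Definition 3.2.** A sampler is *partially correct* for $f:J\to[0,1]$ if, for all $p\in J$,
$$\mathbb P_p(\text{output }1)\le f(p)\qquad\text{and}\qquad \mathbb P_p(\text{output }0)\le1-f(p).$$
It is *AST* if $N<\infty$ almost surely for every $p\in J$, *PAST* if $T_A$ is finite on $J$, and *BAST* if $T_A$ is bounded on $J$. A partially correct AST sampler *implements* $f$. Two samplers are *equivalent* if they implement the same function.

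If $f$ has an implementation, then both $f$ and $1-f$ are suprema of polynomials, so $f$ is continuous. Every finite sequence of flips has positive probability throughout $J$. Hence $f$ is identically $0$, identically $1$, or takes values in $(0,1)$. The first two cases are trivial. We call a continuous $f:J\to(0,1)$ a *specification*, and put $\eta_f=\min_J\min(f,1-f)$.

### 3.3 Analytic preliminaries

For bounded $g:J\to\mathbb R$, let
$$\beta^d_g(p,r)=\min_{\deg Q\le d}\ \sup_{B(p,r)}|g-Q|,\qquad \beta_g=\beta^2_g,\qquad \Theta_g(p)=\sum_{k\ge0}4^k\beta_g(p,2^{-k}).$$
Here $Q$ ranges over polynomials. These quantities are subadditive in $g$, also over uniformly convergent series.

We use two standard facts. First, by Hoeffding's inequality the mean $s$ of $n$ rounds satisfies
$$\mathbb P_q(|s-q|\ge t)\le2De^{-2nt^2}.\tag{1}$$
Second, suppose that $\deg Q\le8$, $p\in J$, $0<r\le1$, and $|Q|\le\varepsilon$ on $B(p,r)$. Then
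$$Q(p+z)=\sum_\nu c_\nu z^\nu\quad\text{with}\quad|c_\nu|\lesssim\varepsilon r^{-\deg z^\nu}.\tag{2}$$
Indeed, $B(p,r)$ contains a cube of side $(b-a)r/2$ with a vertex at $p$, and all norms on polynomials of degree at most $8$ are equivalent.

Put $c=\min(a,1-b)/2$ and $J^+=[a-c,b+c]^D$. The *logit* of $p$ is the vector $x$ with $x_i=\ln(p_i/(1-p_i))$. The logit map is Lipschitz on $J^+$, and we fix a Lipschitz constant $L$ for it. We write $\mathbb E_x$ for expectation under the biases with logit $x$.

**Lemma 3.3.** *Let $Z$ be bounded and determined by the internal randomness and the first $n$ rounds.*

*(a) At $p\in J$, every partial derivative of $\mathbb E_pZ$ of order $m\le9$ has absolute value*
$$\lesssim n^{m/2}\sup\{\mathbb E_q|Z|:|q-p|\le c/\sqrt n\}.$$

*(b) If $Z\ge0$, then for all $x,y\in\mathbb R^D$,*
$$(\mathbb E_yZ)^2\le e^{Dn|x-y|^2/4}\ \mathbb E_xZ\ \mathbb E_{2y-x}Z.$$

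*Proof.* (a) Extend the polynomial $\mathbb E_pZ$ to complex $\zeta$ with $|\zeta_i-p_i|\le c/\sqrt n$. Put $S_i=|\zeta_i|+|1-\zeta_i|\ge1$ and $q_i=|\zeta_i|/S_i$. Taking absolute values in the sum over flip sequences gives
$$|\mathbb E_\zeta Z|\le\Big(\prod_iS_i^n\Big)\,\mathbb E_q|Z|.$$
We have $2p_i|\zeta_i|\le p_i^2+|\zeta_i|^2=2p_i\operatorname{Re}\zeta_i+|\zeta_i-p_i|^2$, and likewise for $1-\zeta_i$. Therefore
$$S_i\le1+\frac{|\zeta_i-p_i|^2}{2p_i(1-p_i)}\le1+\frac1n.$$
Also $|q_i-p_i|\le\big|(1-p_i)|\zeta_i|-p_i|1-\zeta_i|\big|\le|\zeta_i-p_i|$. Cauchy's estimate on the polydisc proves the claim.

(b) The function $\ln(1+e^t)$ has second derivative at most $1/4$. So every sequence $v$ of $n$ rounds satisfies
$$\mathbb P_y(v)^2\le e^{Dn|x-y|^2/4}\,\mathbb P_x(v)\,\mathbb P_{2y-x}(v).$$
Apply the Cauchy–Schwarz inequality. ∎

## 4 Racing Without Bias

**Theorem 4.1 (Racing).** *Let $A_1,A_2,\ldots$ be partially correct for a specification $f$. Suppose that for each $p\in J$ at least one of them terminates almost surely. Then $f$ has an implementation $A$ with*
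$$T_A(p)\le C_*\log_2(2j)\;T_{A_j}(p)\qquad\text{for all }j\ge1\text{ and }p\in J,$$
*where $C_*$ depends only on $J$ and $\eta_f$.*

### 4.1 Certificates

**Definition 4.2 (Certificate).** Let $f$ be a specification and $C\ge8$ an integer. A *$C$-certificate* for $f$ is a sequence of functions $w_k:J\to(0,1]$ such that, for all $p\in J$, $k\ge0$ and $h>0$:

- **(C1)** $w_0(p)=1$ and $w_k(p)/8\le w_{k+1}(p)\le w_k(p)$;
- **(C2)** $\beta_f(p,2^{-k})\le Cw_k(p)$;
- **(C3)** $\displaystyle\sum_{l:\ w_l(p)>Ch}\exp\!\big(-C4^l\operatorname{dist}(p,\{w_l\le h\})^2\big)\le\frac12$.

The distance to the empty set is infinite. The *weight* of $w$ is the function $\|w\|(p)=\sum_k4^kw_k(p)$. The certificate is *vanishing* if $w_k(p)\to0$ for every $p\in J$.

A $C$-certificate remains one when $C$ is increased. Informally, $w_k(p)$ bounds the probability of using more than $4^k$ rounds. Condition (C3) bounds the total risk of stopping too early by mistaking $p$ for an easier bias.

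For an integer $t\ge0$, define the *delay* $w^{+t}$ by $w^{+t}_k=w_{\max(k-t,0)}$.

**Lemma 4.3.** *(a) If $w$ is a $C$-certificate, so is $w^{+t}$. Its sums in (C3) are at most $2^{-4^t}$, and $\|w^{+t}\|\le2\cdot4^t\|w\|$.*

*(b) Given $C$-certificates $w^1,w^2,\ldots$ for $f$, there is a $C$-certificate $w$ with $\|w\|\le16\log_2(2j)\|w^j\|$ for all $j$. It tends to zero wherever some $w^j$ does.*

*Proof.* (a) Conditions (C1) and (C2) and the weight bound are immediate. In (C3) we may assume $h<1$, since the sum is otherwise empty. The terms with $l<t$ are then zero. The remaining terms are the old terms raised to the power $4^t$, so their sum is at most $(1/2)^{4^t}$.

(b) Let $t_j$ be least with $4^{t_j}\ge2\log_2(2j)$, and put $w_k=\min_j(w^j)^{+t_j}_k$. For each $k$, only finitely many of these functions differ from $1$. Conditions (C1) and (C2) pass to the minimum.

For $h<1$, the set $\{w_l\le h\}$ is the union of the corresponding sets of the delayed certificates. Moreover, $w_l(p)>Ch$ implies the same inequality for each of them. So the sum in (C3) is at most
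$$\sum_j2^{-4^{t_j}}\le\sum_j\frac1{4j^2}<\frac12.$$
The weight bound follows from (a) and $4^{t_j}<8\log_2(2j)$. ∎

### 4.2 From Samplers to Certificates

**Proposition 4.4.** *There is a constant $C_0$, depending only on $J$, with the following property. If $A$ is partially correct for a specification $f$, then*
$$H_k(p)=\mathbb E_pZ_k,\qquad\text{where }Z_k=\min(1,N/4^k)^{5/4},$$
*is a $C_0$-certificate for $f$ with $\|H\|\lesssim T_A$. If $A$ terminates almost surely at $p$, then $H_k(p)\to0$.*

*Proof.* We have $Z_0=1$ and $2^{-5/2}Z_k\le Z_{k+1}\le Z_k$, which gives (C1). The weight bound follows from $\sum_k4^kZ_k\lesssim N$, and the last claim from dominated convergence.

The variable $Z_k$ is determined by the internal randomness and the first $4^k$ rounds. Its mean is defined on all of $(0,1)^D$, and we also regard $H_k$ as a function of the logit.

*Step 1: nearby biases have comparable values.* Let $\Lambda=8e^{D/4}$. We claim that for all logits $x,y$,
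$$|x-y|\le2^{-k}\ \Longrightarrow\ H_k(y)\le\Lambda H_k(x).\tag{3}$$
For $k=0$ this holds at any distance. For $k\ge1$, the induction hypothesis gives
$$H_k(2y-x)\le H_{k-1}(2y-x)\le\Lambda H_{k-1}(x)\le8\Lambda H_k(x).$$
Lemma 3.3(b) now yields $H_k(y)^2\le e^{D/4}\cdot8\Lambda H_k(x)^2=\Lambda^2H_k(x)^2$, proving (3).

Applying (3) at most $\lceil2L\rceil$ times, we get $H_k(q)\lesssim H_k(p)$ whenever $p,q\in J^+$ and $|p-q|\le2^{1-k}$.

*Step 2: condition (C2).* Let $G_j(q)=\mathbb P_q(\text{output }1,\ 4^{j-1}<N\le4^j)$. Then $G_j\le8H_j$. For $q\in B(p,2^{-k})$, partial correctness gives
$$0\le f(q)-\sum_{j=0}^kG_j(q)\le\mathbb P_q(N>4^k)\le H_k(q)\lesssim H_k(p).$$
By Lemma 3.3(a) and Step 1, for $j\le k$ the third derivatives of $G_j$ on this ball are
$$\lesssim8^jH_j(p)\le8^k\,2^{-(k-j)/2}H_k(p).$$
Sum over $j$ and take the quadratic Taylor polynomial at $p$. This gives $\beta_f(p,2^{-k})\lesssim H_k(p)$.

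*Step 3: condition (C3).* Suppose that $H_k(p)>2\Lambda h$ and that the compact set $\{q\in J:H_k(q)\le h\}$ is nonempty. Let $q$ be a point of it nearest to $p$. Let $x,y$ be the logits of $p,q$, and put $u=2^k|x-y|$.

Let $j\ge0$ be the largest integer such that $j=0$ or $|x-y|\le2^{-j}$. By (3) we have $j<k$. By maximality, $2^{k-j}<2u$, and so $u>1$.

By (3) again, $H_j(x)$ and $H_j(2y-x)$ are at most $\Lambda H_j(y)$. In particular $H_j(y)\ge H_k(x)/\Lambda\ge2H_k(y)$. The nonnegative variable $Z=Z_j-Z_k$ thus satisfies
$$\mathbb E_yZ\ge\tfrac12H_j(y),\qquad\mathbb E_{2y-x}Z\le\Lambda H_j(y).$$
Lemma 3.3(b) gives
$$\mathbb E_xZ\ge\frac{e^{-Du^2/4}}{4\Lambda}H_j(y)\ge\frac{e^{-Du^2/4}}{4\Lambda^2}H_k(p).$$
If $N\ge4^k$, then $Z=0$. Otherwise $Z\le8^{k-j}Z_k\le2(2u)^3(Z_k-Z_{k+1})$. Hence
$$\frac{H_k(p)-H_{k+1}(p)}{H_k(p)}\ge\frac{e^{-Du^2/4}}{8\Lambda^2(2u)^3}.$$
We also have $H_k(p)\le\Lambda H_j(y)\le\Lambda8^{k-j}h$, and so
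$$\frac h{H_k(p)}\ge\frac1{\Lambda(2u)^3}.$$
Multiply the last two displays and use $1<u\le L2^k|p-q|$. For some $C_1$ depending only on $J$,
$$\exp(-C_14^k|p-q|^2)\le h\,\frac{H_k(p)-H_{k+1}(p)}{H_k(p)^2}\le\frac h{H_{k+1}(p)}-\frac h{H_k(p)}.$$

The indices with $H_k(p)>2\Lambda h$ form an initial segment of $\mathbb N$. The right side telescopes, and each partial sum is at most $8/(2\Lambda)\le1/2$. So any sufficiently large $C_0\ge\max(C_1,2\Lambda)$ works. ∎

Combining (C2) with the weight bound, every implementation $A$ of $f$ satisfies
$$\Theta_f(p)\lesssim T_A(p).\tag{4}$$

### 4.3 From Certificates to Samplers

We need an estimator that is bounded and nearly unbiased.

**Lemma 4.5.** *Let $|g|\le\varepsilon$ on $J$, let $0<r\le1$ and $K\ge1$, and let $n\ge K/r^2$ be an integer. There is a function $Y$ of $9n$ rounds such that $|Y|\lesssim\varepsilon$ and*
$$|\mathbb E_pY-g(p)|\lesssim\beta^8_g(p,2r)+\varepsilon e^{-K}\qquad\text{for all }p\in J.$$

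*Proof.* Split the rounds into nine equal blocks, with means $s^{(0)},\ldots,s^{(8)}$. Let $\hat p$ be $s^{(0)}$ with each coordinate clipped to $[a,b]$. Let $Q$ be a best approximation to $g$ of degree at most $8$ on $B(\hat p,r)$. Then $|Q|\le2\varepsilon$ there.

For $1\le l\le8$, let $z^{(l)}$ be $s^{(l)}-\hat p$ with each coordinate clipped to $[-2r,2r]$. Expand $Q(\hat p+z)$ and replace each monomial $z_{i_1}\cdots z_{i_m}$ by $z^{(1)}_{i_1}\cdots z^{(m)}_{i_m}$. Call the result $Y$. By (2), $|Y|\lesssim\varepsilon$.

Given $\hat p$, the vectors $z^{(l)}$ are independent and have a common mean $\bar z$. Therefore $\mathbb E_p[Y\mid\hat p]=Q(\hat p+\bar z)$.

By (1), $|\hat p-p|\le r$ except with probability $2De^{-2K}$. When this holds, $p\in B(\hat p,r)\subseteq B(p,2r)$, so $|Q(p)-g(p)|\le\beta^8_g(p,2r)$. Moreover, clipping changes coordinate $i$ by at most $\max(|s^{(l)}_i-p_i|-r,0)$. Thus
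$$|\hat p+\bar z-p|\le\int_r^\infty2e^{-2nt^2}\,dt\le re^{-2K}.$$
By (2), $|Q(\hat p+\bar z)-Q(p)|\lesssim\varepsilon e^{-2K}$. ∎

**Proposition 4.6.** *If $w$ is a vanishing $C$-certificate for $f$, then $f$ has an implementation $A$ with $T_A\le C'\|w\|$, where $C'$ depends only on $J$, $C$ and $\eta_f$.*

*Proof.* We write $f$ as a series of means of bounded estimators, each correcting the error of its predecessors. Let $R$ be a large constant, and put
$$K=\lceil2\ln R\rceil,\qquad r_k=\frac{2^{-k}}{4\sqrt C},\qquad n_k=K/r_k^2=16CK4^k,\qquad h_i=R^{-i-2}.$$
In Steps 1–3, implied constants depend on $J$ and $C$ but not on $R$. We take $R\ge C^2$, and large enough that $\gamma=2De^{-K/2}\le2^{-10}$.

Let $t=\lceil2\log_2R\rceil$ and replace $w$ by $w^{+t}$. By Lemma 4.3(a) it is still a vanishing $C$-certificate, and now
$$\beta_f(p,2^{t-k})\le Cw_k(p)\qquad\text{for }k\ge t.\tag{5}$$
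Each term in (C3) is at most $1/2$. So $w_k(p)>Ch$ implies $\operatorname{dist}(p,\{w_k\le h\})>3r_k$. In particular, for $p,q\in J$,
$$|p-q|\le3r_k\ \Longrightarrow\ w_k(q)\le Cw_k(p).\tag{6}$$
Write $\tau_h(p)=\min\{k:w_k(p)\le h\}$.

*Step 1: clocks.* The *clock with threshold $h$* runs in stages $k=0,1,\ldots$. Stage $k$ takes the mean $s_k$ of $n_k$ fresh rounds, and stops if $\operatorname{dist}(s_k,\{w_k\le h\})\le r_k$. Let $\kappa$ be the stage at which it stops.

The clock rarely stops early. For $k<\tau_{Ch}(p)$, the distance $d_k=\operatorname{dist}(p,\{w_k\le h\})$ exceeds $3r_k$. Stopping at stage $k$ then requires $|s_k-p|\ge d_k/2$. By (1) and (C3),
$$\mathbb P_p(\kappa<\tau_{Ch}(p))\le2D\sum_{k<\tau_{Ch}(p)}e^{-8KC4^kd_k^2}\le2D\,2^{-8K}\lesssim R^{-2}.\tag{7}$$

It also rarely stops late. Let $p\in J$, and let $q\in(0,1)^D$ satisfy $|q-p|\le r_l/2$. Passing a stage $k$ with $\tau_h(p)\le k<l$ requires $|s_k-p|>r_k$, and hence $|s_k-q|>r_k/2$. By (1) and independence,
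$$\mathbb P_q(\kappa\ge l)\le\gamma^{\max(l-\tau_h(p),\,0)}.\tag{8}$$

*Step 2: the first estimator.* We define random variables $Y_i$ with means $F_i(p)=\mathbb E_pY_i$, and prove by induction that the residuals satisfy
$$g_i:=f-\sum_{j<i}F_j,\qquad|g_i|\le R^{-i}\ \text{ on }J.\tag{9}$$
To compute $Y_i$, first run the clock with threshold $h_i$. Then continue with fresh rounds as follows.

- For $i=0$, compute $\hat p$ from $n_\kappa$ rounds as in Lemma 4.5, and set $Y_0=f(\hat p)$.
- For $i\ge1$, apply Lemma 4.5 to $g_i$, with $\varepsilon=R^{-i}$, $r=r_\kappa$ and $n=n_\kappa$.

In both cases at most $11n_\kappa$ rounds are used, and $|Y_i|\le c_0R^{-i}$ for a constant $c_0$ depending only on $J$.

The bound (9) is trivial for $i=0$. For $i=1$, let $k\ge\tau_{Ch_0}(p)$. Then $w_k(p)<1$, so $k>t$. By (5), $f$ is within $C^2R^{-2}$ of a quadratic on $B(p,2^{t-k})$. By (2), this quadratic varies by $\lesssim2^{-t}\le R^{-2}$ on $B(p,r_k)$. Together with (1) and (7), this gives $|g_1|\lesssim R^{-2}$. So (9) holds for $i=1$ when $R$ is large.

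*Step 3: the induction.* Let $i\ge1$ and $k\ge\tau_{Ch_i}(p)$. We bound $\beta^8_{g_i}(p,2r_k)$. By (C2), the contribution of $f$ is at most $C^2h_i$.

Consider $F_j$ with $j<i$, and put $m=\tau_{h_j/C}(p)$. Since $Ch_i\le h_j/C<1$, we have $1\le m\le k$. By (6), every $q\in B(p,2r_k)$ has $\tau_{h_j}(q)\le m$. By (C1),
$$Ch_i\ge w_k(p)\ge8^{m-1-k}w_{m-1}(p)>8^{m-1-k}h_j/C,$$
and therefore $2^{9(m-k)}\lesssim R^{3(j-i)}$.

Split $F_j(q)=\sum_l\mathbb E_q[Y_j;\kappa=l]$. By (8), the series converges uniformly on $B(p,2r_k)$. Its $l$-th term depends on at most $11n_l$ rounds, and $c/\sqrt{11n_l}\le r_l/2$. By Lemma 3.3(a) and (8), the ninth derivatives of that term on the ball are
$$\lesssim R^{-j}\,n_l^{9/2}\,\gamma^{\max(l-m,0)}.$$
Taylor's theorem, applied to each term, gives
$$\beta^8_{F_j}(p,2r_k)\lesssim R^{-j}K^{9/2}\sum_l2^{9(l-k)}\gamma^{\max(l-m,0)}\lesssim K^{9/2}R^{-j}R^{3(j-i)}.$$
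Summing over $j<i$ yields $\beta^8_{g_i}(p,2r_k)\lesssim K^{9/2}R^{-i-2}$.

Now condition on the stopping stage of the clock of $Y_i$. Use (7) when it is below $\tau_{Ch_i}(p)$, and Lemma 4.5 otherwise. Since $e^{-K}\le R^{-2}$,
$$|g_{i+1}(p)|=|g_i(p)-F_i(p)|\lesssim K^{9/2}R^{-i-2}.$$
The constant is independent of $i$ and $R$, and $K^{9/2}/R\to0$. So one sufficiently large $R$ gives (9) for every $i$. In particular $f=\sum_iF_i$.

*Step 4: the sampler.* For $i\ge1$ let $\pi_i=c_0R^{-i}/\eta_f$, and take $R$ large enough that $\sum_i\pi_i\le1$. The sampler computes $Y_0$ and independently draws an index $I$, which is $i\ge1$ with probability $\pi_i$ and is $0$ otherwise.

If $I=0$, it outputs $1$ with probability $Y_0$. If $I\ge1$, it computes $Y_I$ from fresh rounds and outputs $1$ with probability $Y_0+Y_I/\pi_I$. This number lies in $[0,1]$, because $Y_0\in[\eta_f,1-\eta_f]$ and $|Y_I/\pi_I|\le\eta_f$. The sampler is AST by (8), and it outputs $1$ with probability $\sum_iF_i=f$.

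From here, constants may also depend on $R$ and $\eta_f$. By (8), computing $Y_i$ costs $\lesssim4^{\tau_{h_i}(p)}$ rounds in expectation. If $\tau_{h_i}(p)=k$, then $k\ge1$ and $h_i<w_{k-1}(p)$. The $h_i$ decrease geometrically, so
$$T_A(p)\lesssim\sum_ih_i4^{\tau_{h_i}(p)}\lesssim\sum_{k\ge1}4^kw_{k-1}(p)=4\|w\|(p).$$
The initial delay increased the weight by a factor of at most $2\cdot4^t$. ∎

### 4.4 The Race

*Proof of Theorem 4.1.* Proposition 4.4 turns each $A_j$ into a $C_0$-certificate. Lemma 4.3(b) combines them into one $C_0$-certificate, which is vanishing by hypothesis. Apply Proposition 4.6. ∎

In particular, if some program implements $f$, then one sampler is within a constant factor of each program that does, at all biases at once.

For a nonincreasing sequence $(\beta_k)$ in $[0,1]$, define its *envelope* by $\beta^*_0=1$ and $\beta^*_{k+1}=\max(\beta^*_k/8,\beta_{k+1})$. The envelope satisfies (C1), dominates $(\beta_k)$, tends to zero if $(\beta_k)$ does, and has
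$$\sum_k4^k\beta_k^*\le2+2\sum_k4^k\beta_k.$$
For any specification $f$, the envelope of $\sup_p\beta_f(p,2^{-k})$ is a vanishing $8$-certificate. Indeed, it is constant in $p$, so every term in (C3) is zero. Thus every specification has an implementation, as was already known [8, 15].

Call $X\subseteq J$ *tame* for $f$ if some implementation of $f$ has bounded cost on $X$. A partially correct sampler with bounded cost on $X$ suffices, since we can race it against any implementation. A *portion* of $X$ is a nonempty set $X\cap U$, where $U$ is an open box with rational corners.

**Corollary 4.7.** *For a specification $f$, the following are equivalent.*

1. *$f$ has a PAST implementation.*
2. *Every nonempty closed subset of $J$ has a tame portion.*
3. *$J$ is a countable union of tame sets.*

*Proof.* If $A$ is PAST, the closed sets $\{T_A\le n\}$ cover $J$, and Baire's theorem gives (2).

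Assume (2). Let $O$ be the union of the rational open boxes $U$ for which $J\cap U$ is a countable union of tame sets. Then $J\cap O$ is such a union too. If $J\setminus O$ were nonempty, it would have a tame portion $(J\setminus O)\cap U$. But then $U\subseteq O$, a contradiction. This gives (3).

Finally, (3) implies (1) by Theorem 4.1. ∎

## 5 The Complexity of PAST up to Equivalence

Let $\mathsf{EqPAST}$ be the set of programs that are equivalent to a PAST sampler, and define $\mathsf{EqBAST}$ likewise. For the arithmetical and analytical hierarchies, see [17].

**Theorem 5.1.** *For every $D\ge1$, the set $\mathsf{EqPAST}$ is $\Pi^1_1$-complete, and $\mathsf{EqBAST}$ is arithmetical.*

The definition of $\mathsf{EqPAST}$ has the form "there is a sampler such that for all biases", which gives only a $\Sigma^1_2$ bound. Racing removes the first quantifier.

#### Upper Bound

By Dini's theorem, a program $P$ is AST exactly when its probability of halting within $n$ steps tends to $1$ uniformly on $J$. This can be tested at rational points, so it is arithmetical. The same holds for the trivial cases in which the function $f_P$ that it implements is identically $0$ or $1$. Assume from now on that $f_P$ is a specification.

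**Lemma 5.2.** *Let $X$ be the closure of a sequence $(q_i)$ in $J$, and let $U$ be a rational open box. The statement that $X\cap U$ is tame for $f_P$ is arithmetical in $(q_i)$, uniformly in $P$ and $U$.*

*Proof.* For a nonempty finite sequence $v$ of rounds, let $\xi(v,o)$ be the probability, over internal randomness, of stopping exactly at the end of $v$ with output $o$. An array $\xi$ with entries in $[0,1]$ comes from a sampler exactly when, for every $v$, its entries over the prefixes of $v$ sum to at most $1$.

Partial correctness says that, for each $l$ and each rational $p\in J$,
$$\sum_{|v|\le l}\xi(v,1)\mathbb P_p(v)\le f_P(p),\qquad\sum_{|v|\le l}\xi(v,0)\mathbb P_p(v)\le1-f_P(p).$$
Since $\{T_A\le n\}$ is closed, the cost is at most $n$ on $X\cap U$ exactly when, for each $l$ and each $q_i\in U$,
$$\sum_{m=0}^l\Big(1-\sum_{|v|\le m}\big(\xi(v,0)+\xi(v,1)\big)\mathbb P_{q_i}(v)\Big)\le n.$$

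These are countably many non-strict linear inequalities. Each has finitely many variables, and the coefficients are arithmetical in $(q_i)$. By compactness, they have a common solution exactly when every finite subsystem has rational solutions with arbitrarily small error. That statement is arithmetical, and tameness asks that it hold for some $n$. ∎

Every nonempty closed subset of $J$ is the closure of a sequence. So condition (2) of Corollary 4.7 is $\Pi^1_1$. Taking $X=J$ and $U\supseteq J$ shows that $\mathsf{EqBAST}$ is arithmetical.

#### Lower Bound: Trees

Well-foundedness of recursive trees on $\mathbb N$ is $\Pi^1_1$-complete [17]. Code the root by $0$, and code a node $(n_1,\ldots,n_l)$ by the number with binary expansion $10^{n_1}\cdots10^{n_l}$. Write $d\preceq e$ if $d$ is a prefix of $e$. This implies $d\le e$.

Given a recursive tree, let $S$ consist of those $e$ such that no prefix of $e$ is rejected within $e$ steps by the decision procedure of the tree. Then $S$ is a tree that contains the given one and has the same infinite branches. A program can test $e\in S$ in $2^{O(e)}$ steps.

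#### Lower Bound: Reduction

We use only the first coin. Let $x_0=(a+b)/2$, and identify $x\in[a,b]$ with the point $(x,x_0,\ldots,x_0)$ of $J$. Let $\rho=2^{-\ell}$ be sufficiently small, depending only on $J$. For $e\ge1$ put
$$s_e=\rho^{e^2},\qquad r_e=\rho^{e^2+e},\qquad x_e=x_0+\sum_{0\ne d\preceq e}s_d.$$
The program $P_S$ does the following.

1. Toss a fair coin until it shows tails. If the number of tosses is $2\ell(e^2+e)$ for some $e\ge1$, select $e$. Otherwise return a fair bit.
2. If $e\notin S$, return $0$.
3. Flip the unknown coin $\rho^{-e}s_e^{-2}$ times. If the frequency of heads differs from $x_e$ by more than $s_e/8$, return $0$.
4. Flip it $r_e^{-2}$ more times. Return $1$ if the frequency of heads in these flips is at least $x_e$, and $0$ otherwise.

Node $e$ is selected with probability $r_e^2$. The program is AST, and it implements a specification
$$f_S=\text{const}+\sum_{e\in S,\ e\ge1}r_e^2\varphi_e,$$
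where $\varphi_e$ is the probability that lines 3–4 return $1$.

**Lemma 5.3.** *If $S$ is well-founded, then $P_S$ takes finitely many steps in expectation for every $p\in J$.*

*Proof.* Lines 1–2 and the computation of the constants take finite expected time, because $\sum_er_e^22^{O(e)}<\infty$. Line 3 contributes a constant times $\sum_er_e^2\rho^{-e}s_e^{-2}=\sum_e\rho^e$. Line 4 contributes a constant times
$$\sum_{e\in S,\ e\ge1}\mathbb P_p(\text{line 3 passes}\mid e\text{ is selected}).$$
Let $I_e=[x_e-s_e/4,\,x_e+s_e/4]$. If $p_1\notin I_e$, Hoeffding's inequality bounds the term for $e$ by $2\exp(-\rho^{-e}/32)$, which is summable.

The intervals of incomparable nodes are disjoint. To see this, suppose that their paths separate at a node $z$, into children $u<v$. The interval of the node below $u$ lies to the right of $x_z+s_u/2$. The interval of the node below $v$ lies to the left of $x_z+3s_v$, and $3s_v<s_u/2$.

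So the nodes with $p_1\in I_e$ form a chain. Only finitely many of them lie in the well-founded tree $S$. ∎

**Lemma 5.4.** *For every implementation $A$ of $f_S$ and every $x\in[a,b]$,*
$$\#\{e\in S:e\ge1,\ |x-x_e|\le r_e\}\lesssim T_A(x).$$

*Proof.* Fix $e\in S$ with $e\ge1$. Let $\Delta$ be the third difference on the points $x_e-6r_e$, $x_e-2r_e$, $x_e+2r_e$, $x_e+6r_e$. For small $\rho$ these points lie in $[a,b]$, and Hoeffding's inequality shows that the values of $\varphi_e$ there are within $2\exp(-8)$ of $0,0,1,1$. Hence $|\Delta\varphi_e|\ge3/2$.

The nodes $d>e$ change $\Delta f_S$ by at most $8\sum_{d>e}r_d^2\lesssim\rho r_e^2$. For $d<e$, the function $\varphi_d$ depends on at most $2r_d^{-2}$ flips, so $|\varphi_d'''|\lesssim r_d^{-3}$ by Lemma 3.3(a). These nodes change $\Delta f_S$ by $\lesssim\sum_{d<e}r_e^3/r_d\lesssim\rho r_e^2$. For small $\rho$, therefore, $|\Delta f_S|\ge r_e^2$.

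Third differences annihilate quadratics. So $\beta_{f_S}(x,8r_e)\ge r_e^2/8$ whenever $|x-x_e|\le r_e$. The numbers $8r_e$ are distinct negative powers of $2$, so each such $e$ contributes at least $1/512$ to $\Theta_{f_S}(x)$. Apply (4). ∎

If $0\ne e\preceq d$, then $|x_d-x_e|\le2s_{e+1}\le r_e$. Two consequences follow. First, every implementation of $f_S$ satisfies
$$\operatorname{depth}(d)\lesssim T_A(x_d)\qquad\text{for }d\in S.\tag{10}$$
Second, if $S$ has an infinite branch, then the points $x_d$ converge along it, and every implementation has infinite cost at the limit.

Together with Lemma 5.3, this shows that $P_S\in\mathsf{EqPAST}$ exactly when $S$ is well-founded. Theorem 5.1 follows. ∎

**Remark 5.5.** On positive instances, $P_S$ itself is PAST with all steps counted. On negative instances, even noncomputable samplers fail. So the lower bound also holds if implementations must be programs and are charged for every step.

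## 6 A Proof Rule for PAST up to Equivalence

The rule of [12] ranks program states by ordinals and asks for a BAST certificate until the rank drops. Our rule has the same two ingredients, but it ranks the biases. It refers only to the specification.

**Definition 6.1 (Proof rule).** A *rank function* for a specification $f$ is a map $g$ from $J$ to the ordinals with the following property. For every $p\in J$ there are $r>0$ and a vanishing certificate for $f$ whose weight is bounded on
$$\{q\in B(p,r):g(q)\ge g(p)\}.$$

**Theorem 6.2.** *A specification has a PAST implementation if and only if it has a rank function.*

### 6.1 Soundness

Let $g$ be a rank function and let $X\subseteq J$ be nonempty and closed. Choose $p\in X$ of least rank. The certificate at $p$ has bounded weight on $X\cap B(p,r)$, so this set is tame by Proposition 4.6. Thus $X$ has a tame portion, and Corollary 4.7 gives a PAST implementation.

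### 6.2 Completeness

Let $X_0=J$. Obtain $X_{\alpha+1}$ from $X_\alpha$ by removing all of its tame portions, and take intersections at limit ordinals. All these sets are closed.

Suppose that $f$ has a PAST implementation. By Corollary 4.7, the sequence decreases strictly until it is empty. Each step makes it disjoint from a new rational box, so it becomes empty at a countable ordinal. Let $\operatorname{rk}(f)$ be the least $\alpha$ with $X_\alpha=\emptyset$.

Put $g(p)=\alpha$ for $p\in X_\alpha\setminus X_{\alpha+1}$. Then $\{g\ge g(p)\}=X_\alpha$, and $p$ lies in a tame portion of this set. Proposition 4.4 supplies the required certificate. This completes the proof of Theorem 6.2. ∎

For a PAST sampler $A$, define $X_\alpha^A$ and $\operatorname{rk}(A)$ in the same way, removing only the portions on which $T_A$ itself is bounded. By Baire's theorem this process also ends at the empty set. By compactness, $\operatorname{rk}(A)=1$ exactly when $A$ is BAST.

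**Proposition 6.3.** *If a specification $f$ has a PAST implementation, then $\operatorname{rk}(f)$ is the minimum of $\operatorname{rk}(A)$ over its PAST implementations. Every rank function for $f$ is at least $\alpha$ on $X_\alpha$.*

*Proof.* Induction gives $X_\alpha\subseteq X^A_\alpha$ for every PAST implementation $A$. Conversely, only countably many portions are removed in defining $\operatorname{rk}(f)$. Choose a witnessing implementation for each and race them. The resulting sampler $A$ has bounded cost on every removed portion, so $X^A_\alpha=X_\alpha$ for all $\alpha$.

For the second claim, suppose inductively that a rank function $g$ is at least $\alpha$ on $X_\alpha$. A point of $X_\alpha$ with rank exactly $\alpha$ lies in a tame portion of $X_\alpha$, and so it is not in $X_{\alpha+1}$. Limit stages are immediate. ∎

### 6.3 No Implementation Avoids the Ordinals

**Theorem 6.4.** *If $P\in\mathsf{EqPAST}$ implements a specification $f$, then $\operatorname{rk}(f)<\omega_1^{\mathsf{CK}}$. Conversely, for every $\alpha<\omega_1^{\mathsf{CK}}$ there is a program, taking finitely many steps in expectation at every $p\in J$, such that every equivalent PAST sampler has rank greater than $\alpha$.*

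*Proof. Upper bound.* For a set $W$ of rational open boxes, let $X_W=J\setminus\bigcup W$ and
$$\Gamma(W)=\{U:X_W\cap U\text{ is tame}\}.$$
The operator $\Gamma$ is monotone, and its iterates from $\emptyset$ define the sets $X_\alpha$.

It is also arithmetical. By compactness, whether $X_W$ meets a closed rational box is arithmetical in $W$. The lexicographically least points of the nonempty intersections are dense in $X_W$ and are uniformly arithmetical in $W$. So Lemma 5.2 applies.

By Spector's theorem [18], a monotone arithmetical operator on sets of integers reaches its least fixed point by stage $\omega_1^{\mathsf{CK}}$. Hence $\bigcap_{\alpha<\omega_1^{\mathsf{CK}}}X_\alpha=\emptyset$. By compactness, one of these sets is already empty.

*Lower bound.* Let $S$ be a well-founded tree as in Section 5, and take $f=f_S$. The *height* of a node is the least ordinal above the heights of its children. We show by induction on $\alpha$ that a node $e$ of height $\omega\cdot\alpha$ has $x_e\in X_\alpha$.

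This is trivial for $\alpha=0$. Otherwise, fix $\alpha'<\alpha$ and $l\in\mathbb N$. Since $\omega\cdot\alpha$ is a limit, infinitely many children $u$ of $e$ have height at least $\omega\cdot\alpha'+l$. Each such $u$ has an extension $d$ of height exactly $\omega\cdot\alpha'$ and depth at least $l$. By induction $x_d\in X_{\alpha'}$, and $|x_d-x_e|\le2s_u$, which tends to zero with $u$.

Thus $x_e\in X_{\alpha'}$. As $l$ is arbitrary, (10) shows that no portion of $X_{\alpha'}$ containing $x_e$ is tame. So $x_e\in X_{\alpha'+1}$ for every $\alpha'<\alpha$, which completes the induction.

If $\alpha$ is recursive, so is $\omega\cdot\alpha$, and there is a recursive well-founded tree of at least that height. The associated tree $S$ contains it, and therefore has a node of height exactly $\omega\cdot\alpha$. Hence $\operatorname{rk}(f_S)>\alpha$. Lemma 5.3 and Proposition 6.3 finish the proof. ∎

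In particular, some PAST programs have no BAST equivalent.

### 6.4 The Limits of Racing

We show that the logarithm in Theorem 4.1 is necessary, and that the theorem has no analogue for uncountable families. We begin with samplers tuned to a single bias.

**Lemma 6.5.** *For every specification $f$ and every $p_0\in J$, some implementation has $T_A(p_0)\lesssim1+\Theta_f(p_0)$, with a constant depending only on $J$ and $\eta_f$.*

*Proof.* Let $(\beta_k^*)$ be the envelope of $\beta_f(p_0,2^{-k})$. Let $m(p)=\sup\{m\ge0:|p-p_0|\le2^{-m}\}$, with $m$ ranging over integers, and put $w_k(p)=\beta^*_{\min(k,m(p))}$. We check that $w$ is an $8$-certificate.

Condition (C1) is clear. With $l=\min(k,m(p))$ we have $B(p,2^{-k})\subseteq B(p_0,2^{1-l})$, which gives (C2).

For (C3), let $h<1$ and let $l$ be least with $\beta_l^*\le h$. The set $\{w_k\le h\}$ is empty for $k<l$ and equals $B(p_0,2^{-l})$ for $k\ge l$. If $k\ge l$ and $w_k(p)>8h\ge\beta^*_{l-1}$, then $|p-p_0|>2^{1-l}$. So the sum is at most $\sum_{k\ge l}\exp(-8\cdot4^{k-l})<1/2$.

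We have $\|w\|(p_0)\le2+2\Theta_f(p_0)$. Combine $w$ with the vanishing certificate of Section 4.4 by Lemma 4.3(b), and apply Proposition 4.6. ∎

**Lemma 6.6.** *Let $w$ be a $C_0$-certificate for $f$. Let $m\ge0$ and $M\ge\exp(4C_0)$ be integers, and suppose that $\beta_f(y,2^{-m-2M})\ge\varepsilon>0$. Then there are $j\in\{1,\ldots,M\}$ and $k\in(m,m+2M]$ such that*
$$4^kw_k(p)\gtrsim\varepsilon\,4^{m+j}\ln M\qquad\text{for all }p\in B(y,2^{1-m-j}).$$

*Proof.* Put $h=\varepsilon/(2C_0^2)$. By (C1) and (C2), $w_k(y)>C_0h$ for all $k\le m+2M$. Let $t$ be the largest integer with $C_04^{t+1}\le\ln M$. Then $0\le t\le M$ and $4^t\gtrsim\ln M$.

Among the $M$ indices $k=m+t+j$, one has a term in (C3) of at most $1/(2M)$. For that index,
$$\operatorname{dist}(y,\{w_k\le h\})>2^{t+1-k}=2^{1-m-j}.$$
So $w_k>h$ on the stated ball. ∎

Fix a smooth $\psi:\mathbb R\to[0,1]$ that vanishes outside $(-1,1)$ and has $\psi(0)=1$. The *bump* with centre $y$, radius $r$ and height $\varepsilon$ is the function $\chi(p)=\varepsilon\psi((p_1-y)/r)$. We assume $[y-4r,y+4r]\subseteq[a,b]$, and identify numbers with points of $J$ as before. Then
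$$\beta_\chi(y,4r)\ge\varepsilon/8,\qquad\Theta_\chi(p)\lesssim\frac{\varepsilon}{\max(r,|p_1-y|)^2}.\tag{11}$$
The first bound follows from the third difference at $y,y+r,y+2r,y+3r$. For the second, $\beta_\chi(p,t)\lesssim\varepsilon\min(1,(t/r)^3)$, and it is zero when $t<|p_1-y|-r$.

**Theorem 6.7.** *For every large $M$ there are a specification with $\eta_f=1/4$ and implementations $A_1,\ldots,A_M$ with the following property. For every implementation $A$ there are $j$ and $p$ with $T_{A_j}(p)<\infty$ and $T_A(p)\gtrsim\ln M\cdot T_{A_j}(p)$.*

*Proof.* Fix $m$ with $2^{-m}\le(b-a)/2$. Let $f$ be $1/2$ plus the bump with centre $x_0$, radius $2^{-m-2M-2}$ and height $1/4$. By (11) and Lemma 6.5, there is an implementation $A_j$ of cost $\lesssim4^{m+j}$ at $x_0+2^{-m-j}$. Apply Lemma 6.6 to the certificate of $A$ from Proposition 4.4. ∎

**Theorem 6.8.** *There is a specification with $\sup_{p\in J}\inf_AT_A(p)<\infty$, where $A$ ranges over its implementations, that has no PAST implementation.*

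*Proof.* We first build a finitely branching tree whose nodes $v$ carry *budgets* $u_v\in(0,1]$. The root has budget $1$. A node $v$ has $M_v=\lceil\exp(4C_0/u_v)\rceil$ children $vj$, with budgets
$$u_{vj}=u_v-4^{j-2M_v}\ge u_v/2\qquad(1\le j\le M_v).$$
Number the nodes $e(v)=1,2,\ldots$ in breadth-first order.

Each node also gets a centre $y_v$ and an integer $m_v$. They determine a bump $\chi_v$ with centre $y_v$, radius $r_v=2^{-m_v-2M_v-2}$ and height $\varepsilon_v=4^{-m_v-2M_v}$. They also determine a closed interval $I_v$ with centre $y_v$ and radius $2^{e(v)-m_v}$.

The root has centre $x_0$, and its integer is large enough that its interval lies in $[a,b]$. For a child, put $y_{vj}=y_v+2^{-m_v-j}$, and take $m_{vj}$ so large that $I_{vj}$ has radius at most $r_v$. The intervals of the children are then disjoint, lie in $I_v$, and avoid $[y_v-4r_v,y_v+4r_v]$. Points of $I_{vj}$ are at distance between $2^{-m_v-j-1}$ and $2^{1-m_v-j}$ from $y_v$.

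Let $f=1/2+\sum_v\chi_v$. The bumps have disjoint supports, and their heights are at most $1/16$ and tend to zero. So $f$ is a specification.

*Each bias is cheap.* Fix $p$ and apply (11) to each bump.

- If $p_1\notin I_v$, then $\Theta_{\chi_v}(p)\lesssim4^{-e(v)}$.
- If $p_1\in I_{vj}$, then $\Theta_{\chi_v}(p)\lesssim\varepsilon_v4^{m_v+j}=u_v-u_{vj}$. These terms lie along one path and telescope.
- At most one node remains, and it contributes $\lesssim\varepsilon_v/r_v^2=16$.

Hence $\Theta_f$ is bounded, and Lemma 6.5 gives the first claim.

*Every implementation fails somewhere.* Let $w$ be the certificate of an implementation $A$ from Proposition 4.4. On $B(y_v,4r_v)$ we have $f=1/2+\chi_v$, so $\beta_f(y_v,4r_v)\ge\varepsilon_v/8$. Lemma 6.6 gives a child $vj$ and an index $k\in(m_v,m_v+2M_v]$ such that, on $I_{vj}$,
$$4^kw_k\gtrsim(u_v-u_{vj})\ln M_v\ge\frac{u_v-u_{vj}}{u_v}.$$
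Follow these children from the root. Let $u_0,u_1,\ldots$ be the budgets on the resulting branch, and let $x$ be the common point of its intervals. The indices $k$ are distinct, since $m_{vj}>m_v+2M_v$. Thus
$$T_A(x)\gtrsim\|w\|(x)\gtrsim\sum_n\Big(1-\frac{u_{n+1}}{u_n}\Big).$$
The budgets tend to zero, since otherwise the numbers $M_v$ on the branch would be bounded and the decrements bounded below. So $\prod_n(u_{n+1}/u_n)=0$, and the series diverges. ∎

## 7 Related Work

#### Probabilistic Termination

Kaminski, Katoen and Matheja [6] placed the termination problems for purely probabilistic programs in the arithmetical hierarchy. Majumdar and Sathiyanarayana proved that demonic choice makes PAST $\Pi^1_1$-complete [12], and later gave complete rules for AST [13]. Kassing and Giesl [7] compare PAST with its bounded variant for term rewriting. The role of $\omega_1^{\mathsf{CK}}$ in termination proofs goes back to work on countable nondeterminism [1].

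These works analyse a given program, whereas we quantify over all equivalent implementations. Our adversary is also different: it is randomized and static, while the schedulers of [12] are deterministic and depend on the history. From [12] we take the shape of the proof rule, and the device of making a rare branch contribute one unit of expected time. In our reduction every implementation must pay that unit.

#### Bernoulli Factories

Keane and O'Brien [8] characterized the functions of one bias that have an AST implementation, and Paes Leme and Schneider [15] treated several biases. Nacu and Peres [14] related exponential tails to analyticity, and finite expectation to Lipschitz continuity. Holtz, Nazarov and Peres [5] matched polynomial tails with Hölder classes of non-integer order. Taylor [19] relates uniform power tails to best polynomial approximation.

Holtz, Nazarov and Peres ask which functions can be simulated with a finite moment, and suggest that the criterion involves Besov smoothness. Theorem 6.2 gives a criterion for the first moment, when finiteness is required at each bias in $J$ and internal randomness is free. Theorem 5.1 shows that no arithmetical criterion exists for that problem.

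Several ingredients of Section 4 have precedents. Correcting residuals and sampling one term of the resulting series follows [8]; see also [5, 16]. The passage from bounded unbiased estimators to coins is explicit in [10]. Derivative bounds for polynomials with nonnegative Bernstein coefficients go back to Lorentz and are used in [5], and complex extension is used in [14]. Condition (C3) expresses the iterated-logarithm cost of sequential testing found by Farrell [3], which also underlies the gap entropy of Chen and Li [2].

#### Dovetailing and Ranks

Levin's universal search [11] is the model for Theorem 4.1. The bias caused by abandoning slow runs is well known in perfect sampling [4]. We know of no earlier theorem that races arbitrary Bernoulli factories. The transfinite removal of portions is a standard method of descriptive set theory [9]. Racing is what allows each portion to use a different implementation.

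## 8 Conclusions

For samplers that return one bit, with biases in a closed cube inside $(0,1)^D$ and cost measured in flips, countably many equivalent implementations can be raced at an optimal logarithmic overhead. This gives a sound and complete rule for the existence of a PAST implementation, and shows that this existence problem for programs is $\Pi^1_1$-complete. The ordinals in the rule are unbounded in $\omega_1^{\mathsf{CK}}$ even after optimizing over all implementations.

We have not bounded the computation performed between flips by the raced sampler. Whether races can be made efficient in that sense, and whether they extend to infinitely many outputs, remain open.
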